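# Incrementally optimal relaxation labeling: near-total loss and an undecidable stopping problem

Claude

*Autonomous unpublished manuscript*

*We study the ideal form of probabilistic relaxation labeling, in which each pixel repeatedly replaces its class probabilities by the exact posterior given its own and its neighbours' current probabilities. For every δ > 0 we construct a finite hidden Markov model on which this scheme has error at least 1 − δ at every iteration, although a five-pixel window allows error at most δ. A different relaxation scheme attains the smaller error in two iterations.*

*We then show that no algorithm, given a finite hidden Markov model with rational parameters, can estimate the scheme's limiting error to within any constant below 1/2. Nor can an algorithm choose an iteration whose error is within a fixed constant below 1 of the limit. The examples use many classes, zero transition probabilities and exact equalities between posteriors.*

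Contextual classification seeks the class $Y_i$ of each pixel $i$ from the data $X_j$ at that pixel and others. Probabilistic relaxation labeling (PRL) gives each pixel a vector of *a posteriori* probabilities (a PP) and repeatedly updates it from the PPs of its neighbours.

Poole [9] studied incrementally optimal updating (IOU), in which every update is the true conditional distribution of the class given the current local PPs. He showed that two iterations can fall short of a classifier that reads the same five pixels directly. He also noted that the error of IOU never increases, which removes the danger of stopping too late. We ask how large the shortfall can remain after any number of iterations, and whether one can avoid stopping too early.

The closest later work is that of Mossel and Tamuz [6], who study the same greedy rule for a common Gaussian mean. On a path of four sites its limiting variance is $2-\sqrt3\approx0.268$, against $0.25$ for the best estimator and $0.26$ for plain averaging. The lower bounds for networks of linear predictors in [1, 5] give an excess error that decreases polynomially with depth. Hązła et al. [4] prove PSPACE-hardness for Bayesian agents with full memory who announce decisions on a general finite network. In our examples the gap is arbitrarily close to 1 and the limiting behaviour is undecidable, although the model is a chain, on which exact inference takes linear time.

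## The scheme and its benchmark

Following [9], a *tooth-comb model* is a stationary Markov chain $(Y_i)_{i\in\mathbb Z}$ with data $X_i$ that are independent given the classes, the distribution of $X_i$ depending only on $Y_i$. We call the model *finite* if it has finitely many classes and data values and all its probabilities are rational. Write $\mathbf D$ for a probability vector. The IOU scheme is

$$\mathbf Q_i^0=\mathbf D(Y_i\mid X_i),\qquad \mathbf Q_i^{k+1}=\mathbf D(Y_i\mid \mathbf Q_{i-1}^k,\mathbf Q_i^k,\mathbf Q_{i+1}^k).$$

The three PPs in the condition are the pixel's *inputs*. The PP $\mathbf Q_i^k$ depends only on the *window* $X_{i-k},\dots,X_{i+k}$, so its benchmark is

$$\mathbf F_i^k=\mathbf D(Y_i\mid X_{i-k},\dots,X_{i+k}).$$

Let $e_k$ and $e_k^*$ be the probabilities of error when the most probable class is chosen from $\mathbf Q_0^k$ and $\mathbf F_0^k$ respectively. The IOU decision is at least as accurate as any rule based on the same inputs. Hence $e_k$ decreases to a limit $e_\infty$. A scheme is *honest* if each of its PPs satisfies $\mathbf D(Y_i\mid\mathbf Q)=\mathbf Q$.

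**Lemma 1** *Let $I$ be the inputs of pixel $i$ at some iteration, $\Gamma$ a finite-valued random variable, and $A$ an event determined by $I$ and also by $\Gamma$. Suppose that, on $A$, $I$ is a function of $\Gamma$ and $\mathbf D(Y_i\mid\Gamma)$ is a function of $I$. Then the new PP equals $\mathbf D(Y_i\mid\Gamma)$ on $A$.*

*Proof.* Within $A$, each level set of $I$ is a union of level sets of $\Gamma$, and $Y_i$ has the same distribution on all of them. ∎

Call pixel $i$ *exact* at iteration $k$ if $\mathbf Q_i^k=\mathbf F_i^k$. By lemma 1 this holds whenever its inputs determine $\mathbf F_i^k$. Every pixel is exact at iterations 0 and 1, because $\mathbf Q_j^0$ determines the likelihood of $X_j$ up to scale [9, Theorem 1].

Throughout, $\eta=1/\nu$ for an integer $\nu\ge8$.

## The size of the loss

### Evidence that masks evidence

Both constructions use one device. A pixel absorbs weak evidence from its neighbour. The neighbour then learns something better and drops that evidence, so the pixel can no longer subtract it.

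Let $T$ be uniform on $\mathbb Z_N$, where $N=\nu^6$. Form three subsets of $\mathbb Z_N$, making all choices independently:

- $V$ contains $T$, and contains each other element with probability $\eta^4$;
- $M\subseteq V$ keeps each element of $V$ with probability $\eta$;
- $U$ contains $T$ with probability $1-\eta$, and each other element with probability $p$.

The rational number $p$ is chosen so that membership of $U$ and of $M$ carry the same likelihood ratio:

$$\frac{(1-\eta)(1-p)}{\eta p}=r,\qquad r=\frac{1-\eta^5}{\eta^4(1-\eta)}.$$

Since $r\ge\eta^{-4}$, we have $p\le\eta^3$. Put

$$S(t)=1_U(t)+1_M(t),\qquad \Pi=\mathbf D(T\mid U,M),\qquad \Pi'=\mathbf D(T\mid\Pi,V).$$

Then $\Pi(t)\propto r^{S(t)}$.

**Lemma 2**

*(a) With probability at least $1-2\eta$, $U\cap V=\{T\}$.*

*(b) Any guess of $T$ from $(\Pi,V)$ is right with probability at most $3\eta$.*

*(c) With probability at least $1-3\eta$, $T$ is the unique maximizer of $\Pi'$ on $V\setminus M$.*

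*Proof.* Part (a) fails with probability at most $\eta+N\eta^4p\le2\eta$.

The vector $\mathbf D(T\mid S,V)$ is supported on $V$, where it is proportional to $\ell(S(t))$ with

$$\ell(0)=\frac{\eta}{1-p},\qquad \ell(1)=\frac{\eta^2+(1-\eta)^2}{(1-p)\eta+p(1-\eta)},\qquad \ell(2)=\frac{1-\eta}{p}.$$

The middle fraction is a weighted mediant of the other two, so $\ell(0)<\ell(1)<\ell(2)$.

For (b), allow the guess to use $(S,V)$, and let $\Lambda=\{t\in V:S(t)=1\}$. All members of $\Lambda$ are equally likely to be $T$, so the success probability is at most

$$P(T\notin\Lambda)+\mathbb E\big[\,1/|\Lambda|\;\big|\;T\in\Lambda\big].$$

The first term is $2\eta(1-\eta)$. Given $T\in\Lambda$, the number $|\Lambda|-1$ is binomial with $N-1$ trials and success probability $\pi\ge\eta^5$. The second term is therefore $(1-(1-\pi)^N)/(N\pi)\le\eta$.

For (c), note that $\Pi$ determines $S$ up to an additive constant. Thus $\Pi'$ is an average of vectors $\mathbf D(T\mid S,V)$ which all rank the members of $V$ as $S$ does. If $U\cap V=\{T\}$ and $T\notin M$, then $S$ is 1 at $T$ and 0 on the rest of $V\setminus M$. This event has probability at least $1-3\eta$. ∎

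### How far short of the benchmark can IOU remain?

**Theorem 1** *For each $\eta$ there is an irreducible finite tooth-comb model with the following properties.*

*(i) Any guess of $Y_0$ from the whole image $(\mathbf Q_j^1)_{j\in\mathbb Z}$ has error at least $1-3\eta$. In particular $e_k\ge1-3\eta$ for all $k$.*

*(ii) $e_2^*\le2\eta$.*

*(iii) An honest PRL scheme produces $\mathbf F^2$ in two iterations.*

*Proof.* A *layer* is a sequence of independent three-pixel blocks. Positions 1, 2, 3 of a block have classes $T,V,V$ and data $U,M,V$, each tagged with its position. Superimpose three independent layers, offset by 0, 1 and 2 pixels, and give the result a uniformly random phase. The class and datum of a pixel are the triples of its classes and data in the layers. This is a finite tooth-comb model. It is irreducible because, given the phase, classes three or more pixels apart are independent.

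Every datum reveals the phase, so window posteriors factorize over the layers. In each layer $\mathbf Q^1=\mathbf F^1$ equals $\Pi$ at position 1 and is certain of $V$ at positions 2 and 3. The image $\mathbf Q^1$ is thus a function of the phase and the pairs $(\Pi,V)$ of the blocks. Every class includes the variable $T$ of one block, so lemma 2(b) gives (i).

The factors of $\mathbf F^2$ are $\mathbf D(T\mid U,V)$ and two point masses. Lemma 2(a) gives (ii).

For (iii), make the first update as IOU does, but leave the position-1 factor at its initial value $\mathbf D(T\mid U)$. This is a posterior given part of the data, so it is honest. At the second update, restrict that factor to the set $V$ shown by the right neighbour and renormalize. The result is $\mathbf F^2$. ∎

It is argued in [9] that any limitation of IOU applies to all PRL schemes. Parts (i) and (iii) show that this inference fails by almost the largest possible margin, even among honest schemes.

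### Can the example be sharpened?

The radius 2 cannot be reduced, since $e_1=e_1^*$. Nor can the benchmark error be made zero. The reason is the familiar completeness of constraint propagation on a chain [2].

**Theorem 2** *In a finite tooth-comb model, $e_k^*=0$ implies $e_k=0$.*

*Proof.* Let $\Lambda_i^k$ be the set of classes that end a path of positive probability emitting $X_{i-k},\dots,X_i$. We claim that $\mathbf Q_i^k$ is supported in $\Lambda_i^k$. This is clear for $k=0$. Almost surely, $Y_i$ lies in the support of $\mathbf Q_i^k$ and is a possible successor of a class in the support of $\mathbf Q_{i-1}^k$. The set of classes with these two properties is determined by the inputs, so it carries $\mathbf Q_i^{k+1}$. By induction it lies in $\Lambda_i^{k+1}$.

The same argument applies to paths on the right. By the Markov property, a class that extends in both directions lies in the support of $\mathbf F_i^k$. So $\mathbf Q_i^k$ is a point mass whenever $\mathbf F_i^k$ is. ∎

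## Stopping

### Can we tell whether further iterations will help?

In theorem 1 the information is destroyed. We now keep it in the image, but out of reach for a time that no algorithm can bound.

An instance of *Post's correspondence problem* is a finite alphabet $\Sigma$ with two morphisms $h_1,h_2:\Sigma^*\to\{1,2\}^*$. A solution is a nonempty word $u$ with $h_1(u)=h_2(u)$. The existence of a solution is undecidable, even for $|\Sigma|=5$ [8]. Let $s$ be the length of a shortest solution, with $s=\infty$ if there is none.

**Theorem 3** *From $\eta=1/\nu$ and an instance of Post's problem one can construct an irreducible, aperiodic, finite tooth-comb model such that, with $L=8\nu$:*

*(i) $e^*_{L+3}\le3\eta$;*

*(ii) $e_k\ge1-10\eta$ for every iteration $k\le s+4$;*

*(iii) if $s$ is finite, $e_k\le10\eta$ for every $k\ge s+L+5$.*

*The numbers of classes and data values are bounded in terms of $\nu$ and $|\Sigma|$.*

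**Corollary** *No algorithm, given a finite tooth-comb model, can always do either of the following:*

*(a) estimate $e_\infty$ to within a fixed constant $c<1/2$;*

*(b) name an iteration $k$ with $e_k\le e_\infty+c$, for a fixed constant $c<1$.*

*This holds even for irreducible, aperiodic models whose numbers of classes and data values are bounded in terms of $c$.*

*Proof.* Take $|\Sigma|=5$. For (a), choose $\eta$ with $10\eta+c<1/2$. The estimate is then below $1/2$ exactly when a solution exists. For (b), choose $\eta$ with $20\eta+c<1$. If a solution exists then $e_k<1-10\eta$, so $k>s+4$. Testing all words shorter than $k$ would decide the instance. ∎

Both ranges of $c$ are best possible, as the answers "$1/2$" and "$k=0$" show.

The model for theorem 3 has a *lock* and a *clock*. In the lock, pixel 1 holds $\Pi'$ and needs $M$. Pixel 3 holds $M$, but the PP of pixel 2 does not show it. The clock tests a random word. When that word is a solution, pixel 3 receives exactly the inputs it receives in a typical block, where the word plays no part. The updating function must then average the two cases. This perturbs the PP of pixel 3 in every typical block, and any such perturbation makes pixel 2 show $M$.

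### The model

The image is a sequence of independent, identically distributed blocks, each built from the following variables.

**The lock.** Take $T,U,V,M$ from lemma 2 and an independent uniform $J\in\mathbb Z_N$. Put $Z=T+J$.

**The clock.** This is independent of the lock. Define vectors indexed by $b\in\{1,2,3,4\}$:

$$\kappa_0=(1,1,1,1),\qquad\kappa_1=(1,0,0,0),\qquad\kappa_2=(0,0,1,2),$$

$$\lambda=(2,6,3,2),\qquad\phi=(0,\tfrac12,-1,\tfrac12).$$

Products and powers of these vectors are taken componentwise. Draw $B\in\{1,2,3,4\}$, $C\in\{0,1,2\}$ and bits $\xi,f$ with joint probability proportional to

$$(\eta\lambda(B))^{\xi}\,\kappa_C(B)\,\psi(C,f),\tag{1}$$

where $\psi(c,0)=\eta$ for all $c$, $\psi(0,1)=1$, and $\psi(1,1)=\psi(2,1)=0$. Call the block *typical* if $\xi=0$ and $f=1$. This event has weight 4 in (1), and its complement has weight $21\eta+22\eta^2$. Hence

$$P(\text{not typical})\le6\eta.\tag{2}$$

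The rest of the clock is a *tape*. Independently draw a word $u=u_1\dots u_n$ with uniform letters, the length $n\ge1$ having probability $2^{-n}$. We test it by the standard encoding of Post's problem in probabilistic automata [3, 7, 10].

For $t=t_1\dots t_l\in\{1,2\}^*$, let $[t]$ be the ternary fraction $0.t_l\dots t_1$. The map $t\mapsto[t]$ is injective, and $[t]\le1-3^{-l}$. For $a=1,2$, put $G_0^a=0$ and let the bit $G_j^a$ equal 1 with probability

$$3^{-|h_a(u_j)|}G_{j-1}^a+[h_a(u_j)].$$

By induction, $P(G_n^a=1\mid u)=[h_a(u)]$. Toss a coin $z$, which shows heads with probability $(1+G_n^1-G_n^2)/2$ if $C=1$, and $1/4$ otherwise. Then

$$P(\text{heads}\mid u,C=1)=\frac{1+d(u)}2,\qquad d(u)=[h_1(u)]-[h_2(u)]\in(-1,1),\tag{3}$$

and $d(u)=0$ exactly when $u$ is a solution.

Write $\tau_5,\dots,\tau_{n+5}$ for $u_1,\dots,u_n,z$, and set $\tau_i=\bot$ for all other $i$. For $5\le i\le n+5$ define two *recorders*, using independent choices. The recorder $R_i$ equals $\tau_i$ with probability $2/3$ and $R_{i+1}$ otherwise. The recorder $R_i'$ equals $\tau_i$ with probability $2/3$ and $R'_{i-1}$ otherwise. The boundary values are $R_{n+6}=R'_4=\bot$.

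**The link.** Given all the above, draw a pair $W=(m,\sigma)$, with $m\subseteq\mathbb Z_N$ and $\sigma=\pm1$, from the distribution $\omega_{M,\phi(B)}$, where

$$\omega_{M,\gamma}(m,\sigma)=2^{-N-1}\big(1+\sigma\gamma\,1_{\{m=M\}}\big).$$

If $\gamma=0$ this distribution is uniform. If $\gamma\ne0$ it determines $M$.

The block is laid out as follows.

| Position | Class | Datum |
|---|---|---|
| $1-L,\dots,0$ (copies) | $Z$ | none |
| $1$ | $T,Z$ | $U$ |
| $2$ | $V,J,W$ | none |
| $3$ | $V,J,M,B$ | $M,\xi$ |
| $4$ | $V,J,C$ | $V,J,f$ |
| $i=4+j,\ 1\le j\le n$ (letters) | $C,u_j,G_j^1,G_j^2,R_i,R'_i$ | $u_j$ |
| $i=n+5$ (coin) | $C,z,R_i,R'_i$ | $z$ |
| $n+6$ (end) | $C$ | $C$ |

Each class and datum also carries the pixel's *role*. This is its position if that is at most 4, and otherwise "letter", "coin" or "end". Every PP therefore shows the role. Letters and the coin are called *tape pixels*.

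We check that this is a finite tooth-comb model. The probability of a block is a product of rational factors, each involving two adjacent classes or one class and its datum. Normalizing the factors of the second kind gives the data distributions, and leaves weights $a(y,y')$ on adjacent classes. Discard the classes of probability zero. The total weight $H(y)$ of all continuations from $y$ to an end pixel is finite, and is found by solving a nonsingular rational linear system. The transition probabilities within a block are $a(y,y')H(y')/H(y)$, and a fresh block follows each end pixel.

The chain is irreducible. It is aperiodic because every block length from $L+7$ upwards occurs. We take its stationary version. The mean block length is $L+8$, so all but a fraction at most $\eta$ of the pixels are copies.

An end pixel is certain of its class from the start, and its PP never changes. By induction, the PPs in a block depend only on that block's data. We may therefore study a single block and name its pixels by position.

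### What do the tape pixels know?

**Lemma 3** *Every pixel $i\ge4$ is exact at every iteration.*

*Proof.* Call the window of such a pixel *decisive* if it contains the end of the block, or if it contains position 4 and $f=1$. We need three observations.

First, a decisive window determines $C$. In any other window both $C=0$ and $C=2$ remain possible, and the tape has the same distribution under both. If such a window contains position 3, then by (1) the odds of $C=2$ against $C=0$ are

$$\frac{\langle\lambda^\xi,\kappa_2\rangle}{\langle\lambda^\xi,\kappa_0\rangle}=\begin{cases}3/4,&\xi=0,\\ 7/13,&\xi=1.\end{cases}\tag{4}$$

So $\mathbf F_i^k$ shows whether the window is decisive. If it is, $\mathbf F_i^k$ shows $C$. If it is not, $\mathbf F_i^k$ shows $\xi$ whenever position 3 is in the window.

Second, at a tape pixel $\mathbf F_i^k$ determines $\tau_{i-k},\dots,\tau_{i+k}$. Indeed, for each symbol $x$,

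$$P(R_i=x\mid\text{window})=\sum_{j\ge0}\tfrac23\,3^{-j}P(\tau_{i+j}=x\mid\text{window}).$$

The window fixes $\tau_i,\dots,\tau_{i+k}$. Hence $\tau_i$ is the only symbol of probability at least $2/3$. Subtracting its contribution and multiplying by 3 exposes $\tau_{i+1}$, and so on. The recorder $R'_i$ gives the symbols on the left. The occurrences of $\bot$ also show how far the window extends beyond the tape.

Third, the clock is independent of the lock, and the tape is independent of $(B,\xi,f)$ given $C$. So at a tape pixel $\mathbf F_i^k$ is determined by $\tau_{i-k},\dots,\tau_{i+k}$ together with the information listed in the first observation. The same holds at pixel 4, once $V$ and $J$ are added.

Now suppose the lemma holds at iteration $k\ge1$. The new window of a tape pixel is the union of the three old ones, and is decisive exactly when one of them is. The first two observations recover everything required by the third. If a neighbour is not a tape pixel, the missing symbol on that side is $\bot$.

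For pixel 4, its own input supplies $V$, $J$ and, when needed, $\xi$. The input from pixel 5 supplies the tape symbols, shows whether the new window is decisive, and if so supplies $C$. The end pixel is always exact. Lemma 1 completes the induction. ∎

### When does pixel 3 first lose information?

For $k\ge1$, the posterior $\mathbf F_3^k$ is certain of $V,J,M$. Let $\beta_k$ be the distribution it gives to $B$. Say that the clock is *stopped* at $k$ if $f=1$ or $k\ge n+3$, and *running* otherwise.

If the clock is stopped, $\beta_k\propto\lambda^\xi\kappa_C$. If it is running,

$$\beta_k\propto\lambda^\xi(\kappa_0+\rho_k\kappa_1+\kappa_2),$$

where $\rho_k$ is the likelihood ratio of the visible tape for $C=1$ against $C=0$. We have $\rho_k=1$ for $k\le n+1$. By (3), $\rho_{n+2}$ is $2(1+d(u))$ for heads and $\frac23(1-d(u))$ for tails. Therefore

$$\rho_k=2\iff k=n+2,\ z\text{ is heads, and }u\text{ is a solution}.\tag{5}$$

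Up to scale, the possible values of $\beta_k$ are these.

| | $\xi=0$ | $\xi=1$ |
|---|---|---|
| running | $(1+\rho_k,1,2,3)$ | $(2+2\rho_k,6,6,6)$ |
| stopped, $C=0$ | $(1,1,1,1)$ | $(2,6,3,2)$ |
| stopped, $C=1$ | $(1,0,0,0)$ | $(1,0,0,0)$ |
| stopped, $C=2$ | $(0,0,1,2)$ | $(0,0,3,4)$ |

Put $\gamma_k=\langle\phi,\beta_k\rangle$. This is zero while the clock runs and constant once it stops, so

$$\gamma_k=0\ \Longrightarrow\ \gamma_j=0\quad(1\le j\le k).\tag{6}$$

In a typical block, $\beta_k$ is uniform and $\gamma_k=0$ for all $k\ge1$.

**Lemma 4** *Pixel 3 is exact at every iteration $k\le s+2$. For $2\le k\le s+3$, the PP $\mathbf Q_2^k$ is certain of $V,J$ and gives $W$ the distribution $\omega_{M,\gamma_{k-1}}$.*

*If $s$ is finite, there is an event $A$, determined by the clock and containing all typical blocks, such that:*

*(a) $\gamma_{s+2}=0$ on $A$;*

*(b) $\mathbf Q_3^{s+3}$ shows whether $A$ has occurred;*

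*(c) on $A$, this PP is certain of $V,J,M$ and gives $B$ the distribution $\beta^*=\mathbf D(B\mid A)$, which satisfies $\langle\phi,\beta^*\rangle>0$.*

*Proof.* Let $k\ge2$, and suppose pixel 3 is exact at iteration $k-1$. By lemma 3, the input $\mathbf Q_4^{k-1}$ is conditioned on the same clock data as $\beta_k$, and it shows whether the clock is stopped at $k$.

If the clock is running, this input gives the posterior of $C$ and, by (4), the value of $\xi$. These determine $\beta_k$, because $B$ is independent of $f$ and the tape given $(\xi,C)$.

If the clock is stopped, this input gives $C$, and only $\xi$ is missing. When $C=1$ it is not needed. Otherwise the table shows that $C$ and $\beta_{k-1}$ determine $\xi$, except on the event

$$A_k=\{\text{stopped at }k,\ C=0,\ \beta_{k-1}\text{ uniform}\}.$$

This event is determined by the inputs, so pixel 3 is exact outside it. On $A_k$, the value $\xi=1$ requires a running clock at $k-1$ with $\rho_{k-1}=2$. By (5), this requires a solution of length $k-3$. Hence $\xi=0$ on $A_k$ for $k\le s+2$, and the first assertion follows by induction.

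For $k\ge2$, the posterior $\mathbf F_2^k$ is certain of $V,J$ and gives $W$ the distribution $\omega_{M,\gamma_{k-1}}$. It is thus a function of $\mathbf F_3^{k-1}$, which proves the second assertion.

Now let $s$ be finite and put $A=A_{s+3}$. This event contains all typical blocks, and (a) is immediate. By (6), $\gamma_{s+1}=0$ on $A$. So on $A$ the inputs of pixel 3 at iteration $s+3$ are functions of $(V,J,M)$, and they determine these variables. Since the lock and clock are independent, the new distribution of $B$ is

$$\beta^*=\mathbf D(B\mid A)=(1-\theta)\frac{\kappa_0}{4}+\theta\frac{\lambda}{13},\qquad\theta=P(\xi=1\mid A).$$

Typical blocks give $\theta<1$. The event that $\xi=1$, $f=0$, $C=0$, $u$ is a shortest solution and $z$ is heads has positive probability and lies in $A$. Hence $\theta>0$ and $\langle\phi,\beta^*\rangle=\theta/13>0$, proving (c).

Finally, the ratio of the second component of $\beta^*$ to the third lies strictly between 1 and 2. No entry of the table has this property, and pixel 3 is exact outside $A$. This proves (b). ∎

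### What does pixel 1 retain?

**Lemma 5** *Let $3\le k\le s+4$. On the event $\gamma_{k-2}=0$, the PPs $\mathbf Q_i^k$ for $i\le1$ are fixed functions of $(\Pi,V,J)$. On this event $\mathbf Q_1^k$ is the distribution of $(T,T+J)$ with $J$ known and $T$ drawn from $\Pi'$.*

*Proof.* At iteration 2 the copies have uniform PPs, because $Z$ is independent of the data at positions up to 3. Also, $\mathbf F_1^2$ gives $T$ the distribution $\Pi$ and makes $Z$ independent and uniform.

We check that pixel 1 is exact at that iteration. Its own input gives $\mathbf D(T\mid U)$. The values of $V$ allowed by $\mathbf Q_2^1$ are precisely the nonempty supersets of $M$, and their intersection is $M$. The inputs therefore determine $\Pi$.

Now use induction on $k\ge3$. By lemma 4, the input $\mathbf Q_2^{k-1}$ shows whether $\gamma_{k-2}=0$, and on that event it depends only on $(V,J)$. By (6) and the preceding iteration, all inputs of pixels $i\le1$ are then functions of $(\Pi,V,J)$. So are their outputs.

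The event is independent of the lock. Given it and $(\Pi,V,J)$, the class of pixel 1 therefore has the stated distribution. This distribution is a function of the inputs: for $k=3$ they show $\Pi,V,J$, and for $k>3$ it is the pixel's own input. Lemma 1 applies, with $\Gamma$ consisting of $\Pi,V,J$ and the indicator of the event. ∎

### Proof of theorem 3

For (i), the window of radius $L+3$ about any copy contains $U,V,J$. By lemma 2(a), it gives $Z$ with error at most $2\eta$. The other pixels contribute at most $\eta$.

For (ii), let $3\le k\le s+4$. In a typical block, lemma 5 makes the decision at a copy a function of $(\Pi,V,J)$. Subtracting $J$ turns it into a guess of $T$. Since $J$ is independent of $(T,\Pi,V)$, lemma 2(b) and (2) bound the success probability by $3\eta+6\eta$. The other pixels add at most $\eta$, so $e_k\ge1-10\eta$. Monotonicity covers $k<3$.

For (iii), consider pixel 2 at iteration $s+4$. By lemma 4(b), its inputs show whether $A$ has occurred. On $A$, lemmas 4 and 5 and (6) show that they are functions of the lock alone, and that they determine $V,J,M$. Given these inputs, $B$ therefore has distribution $\beta^*$. Hence $\mathbf Q_2^{s+4}$ gives $W$ the distribution $\omega_{M,\theta/13}$, which reveals $M$.

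At iteration $s+5$, on $A$, pixel 1 reads $V,J,M$ from pixel 2. By lemma 5 it reads $\Pi'$ from its own input. Maximizing $\Pi'$ over $V\setminus M$ and adding $J$ gives a guess of $(T,Z)$. By lemma 2(c) and (2), this rule has overall error at most $9\eta$. The IOU decision is no worse.

Each copy can adopt the value of $Z$ chosen by its right neighbour at the previous iteration. So pixel $1-j$ has error at most $9\eta$ from iteration $s+5+j$ onwards. For $k\ge s+L+5$ this covers all the copies, and $e_k\le10\eta$. ∎

## Conclusions

For the exact IOU scheme on finite tooth-comb models we have proved the following.

- Its error can remain arbitrarily close to 1 at every iteration, while a five-pixel classifier and an honest two-iteration scheme have error arbitrarily close to 0 (theorem 1).
- The window in this statement cannot be shortened, and its error cannot be made exactly zero (theorem 2).
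- Although each $e_k$ can be computed by enumerating windows, no algorithm approximates $e_\infty$ to within a constant below $1/2$, and none finds an iteration within a constant below 1 of that limit (theorem 3 and its corollary).

Both examples extend to two-dimensional images with four-connected updating: take the rows to be independent, so that vertical neighbours contribute nothing.

The number of classes in the examples is exponential in $\eta^{-6}$, and the proofs depend on exact equalities between PPs. They make no claim about two-class models or about versions of IOU estimated from training data. Nor do they cover schemes such as auto-context [11], which consult the original data at every iteration.
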